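# Network-Independent Mistake Bounds for Bayesian Social Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents on a network each receive one private signal and then, in every round, announce one opinion sampled from their Bayesian posterior. Suppose that there are finitely many states and that the signals are conditionally independent and uniformly informative. For every prior and every connected undirected network, the expected number of wrong announcements, averaged over the agents, is shown to stay below a constant up to a horizon exponential in the number of agents. The constant does not depend on the network or its size. On directed networks in which every agent has at least a constant times $\log T$ ancestors, each agent makes $O(\log^7T)$ expected mistakes in $T$ rounds. A further result concerns learning the histogram of arbitrarily correlated opinions on a connected undirected network: the mean squared error at time $t$ is at most $\sqrt{2/t}$ times the diameter. Lower bounds examine the dependence on time, the number of states, and the signal strength.

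## I. Introduction

In the social sampling model of Sarwate and Javidi [1], an agent holds a distribution over opinions and communicates only random draws from it. They studied three linear update rules. Two lead to a random consensus. The third learns the true histogram, because it conserves the mass that neighbors exchange. Their analysis left the effect of the topology to simulation, and they proposed parametric inference as a further use of the model.

In this paper the agents update by Bayes' rule. Deshpande, Mossel, and Sohn [2] showed that such agents eventually agree on the optimal posterior in a finite connected network. We ask how costly it is to learn this way in a large network. There is reason to expect a high cost. A confident agent almost always repeats one opinion, so its messages reveal little, and no new signals arrive to correct a mistaken consensus.

We show that the cost has a bound that does not involve the network. Let there be $M$ states and $n$ agents. Assume that the signals are conditionally independent and that each separates every pair of states with Chernoff exponent at least $\gamma$ (Condition 2). A *mistake* is an announcement other than the true state. The following results hold for every common prior.

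- On a connected undirected network, the expected number of mistakes per agent, averaged over the agents, is $O_\varepsilon(1+M/\gamma^2)$ up to time $e^{(1-\varepsilon)\gamma n}$, once $n$ is large (Theorem 2).
- On the same networks, every agent errs at time $t$ with probability $O(1/t+e^{-(1-\varepsilon)\gamma n})$, with a constant depending only on $M,\gamma,\varepsilon$ (Theorem 3).
- On a directed network in which every agent has at least a constant times $\log T$ ancestors, each agent makes $O(\log^7T)$ expected mistakes in $T$ rounds (Theorem 4). With two states, this remains true if agents announce their best guess and sample only with a fixed small probability.

We also treat the histogram problem of [1], for every joint law of the opinions (Theorem 1).

The proofs for undirected networks start from the mass exchange of [1]. For Bayesian agents, the difference between the numbers of times that two neighbors have announced each opinion is a martingale. Neighbors therefore make nearly the same number of mistakes. We combine this with a queue that carries misleading evidence around a tour of the network until correct evidence cancels it.

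### Related work

The asymptotics of linear social sampling are studied further in [3]. JafariNodeh, Ajorlou, and Jadbabaie [4] prove learning from belief samples under a non-Bayesian rule, with a new private signal in every round. The closest work is [2], whose agreement and optimality theorems concern the limit in time on a fixed finite network.

Gale and Kariv [5] introduced Bayesian agents who repeatedly announce a best guess. Mossel, Sly, and Tamuz [6] proved by a compactness argument that these agents learn on large undirected networks when private beliefs are non-atomic. They also showed that learning can fail on strongly connected directed networks, adapting an example of Bala and Goyal [7]. Time bounds that depend on the network are known for agreement [8] and for Gaussian estimates [9], and learning rates are known when signals keep arriving [10]. Rosenberg and Vieille [11] use a finite expected number of wrong choices as the criterion of efficient learning for agents who act once. We know of no earlier mistake bound, uniform over networks, for Bayesian agents who hold one signal and interact repeatedly.

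Several ingredients are borrowed. Lemma 1 is a dynamic form of the agreement and no-betting arguments of [12], [13]. Testing each agent's error against its own signal is the usual route from agreement to aggregation [14], [15], made quantitative for acyclic networks in [16], [17]. We also use Lindley's recursion [18], Kingman's bound [19], and the imitation principle [5], [7]. Lemma 5 is in the spirit of the information ratio of Russo and Van Roy [20].

## II. Model and Algorithms

Write $[M]=\{1,\dots,M\}$, where $M\ge2$, and let $\mathbf e_a$ be the $a$-th unit vector. The Euclidean norm is $\|\cdot\|$, and $\|Z\|_2=(\mathbb E\|Z\|^2)^{1/2}$ for a random vector $Z$. Logarithms are natural, $\log^*$ is the iterated logarithm, and $x_+=\max(x,0)$.

### A. Problem setup

There are $n\le\infty$ agents on a fixed directed graph, and time is $t=0,1,\dots$. We write $j\to i$ if $i$ hears $j$. An *undirected edge* is a pair of agents who hear each other. The *ancestors* of $i$ are the agents with a directed path to $i$, including $i$ itself.

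Agent $i$ holds a private variable $X_i$. The agents want to learn a random probability vector $\Pi$ on $[M]$. We consider two targets:

- **The histogram:** $X_i\in[M]$ and $\Pi=\frac1n\sum_i\mathbf e_{X_i}$.
- **An unknown state:** $\Pi=\mathbf e_\theta$, and the $X_i$ are signals about $\theta\in[M]$.

The network and the joint law of all variables are known to the agents.

### B. Social sampling and Bayesian updates

At time $t$, agent $i$ has an estimate $Q_i(t)$ and sends a message $Y_i(t)\in\{\mathbf e_1,\dots,\mathbf e_M\}$.

**Condition 1 (Bayesian social sampling).** Agent $i$ has a filtration $\mathcal F_i(t)$ that contains $X_i$, its own messages before time $t$, and the messages before time $t$ of every agent it hears. Moreover,
$$
Q_i(t)=\mathbb E[\Pi\mid\mathcal F_i(t)],\qquad
\mathbb P\big(Y_i(t)=\mathbf e_a\mid\mathcal F_i(t),\Pi,(X_j)_j\big)=Q_{i,a}(t).
$$

In the *basic model*, agents observe nothing else and draw their messages with fresh independent randomness. Condition 1 is more general: it allows side information and correlation between the draws of different agents. In particular, it still holds when we restrict attention to a subnetwork.

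For a horizon $T\ge1$, put
$$
N_i=\sum_{t<T}Y_i(t),\qquad r_i(t)=\|Q_i(t)-\Pi\|_2^2,\qquad R_i=R_i(T)=\sum_{t<T}r_i(t).
$$
The error $r_i(t)$ is nonincreasing in $t$.

Apart from censoring, the exchange rule of [1] moves a multiple of $Y_j(t)-Y_i(t)$ from $j$ to $i$ in each round. Bayesian agents make no such transfer, but the accumulated difference is small.

**Lemma 1 (Exchange balance).** *Suppose Condition 1 holds and $\{i,j\}$ is an undirected edge. Then*
$$
\|N_i-N_j\|_2^2=2\sum_{t<T}\mathbb P\big(Y_i(t)\ne Y_j(t)\big).
$$

*Proof.* Let $\mathcal H_t$ be generated by the messages of $i$ and $j$ before time $t$. It is contained in both $\mathcal F_i(t)$ and $\mathcal F_j(t)$, so
$$
\mathbb E[Y_i(t)\mid\mathcal H_t]=\mathbb E[\Pi\mid\mathcal H_t]=\mathbb E[Y_j(t)\mid\mathcal H_t].
$$
Thus the vectors $Y_i(t)-Y_j(t)$ are martingale differences and are orthogonal. Each has squared norm $2$ if the messages differ and $0$ otherwise. ∎

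### C. Examples

*1) The infinite line.* Each agent on $\mathbb Z$ sees one flip of a coin biased toward the true state. Certainty requires evidence from arbitrarily far away.

*2) The royal family.* Everyone hears a small clique, and the other agents form a chain. One member of the clique hears one member of the chain. Best-guess agents with weak signals can follow a mistaken clique forever, with probability bounded away from zero as $n$ grows [6].

*3) Perturbed best guesses.* There are two states. In each round an agent samples with probability $\delta$ and otherwise announces the more likely state. Its listeners do not know which it did.

We return to these examples in Section III-E.

## III. Analysis

### A. Learning the histogram

The first result assumes nothing about the joint law of the opinions.

**Theorem 1 (Histogram).** *Suppose Condition 1 holds on a finite connected undirected network and $\Pi$ is the histogram. Let $\bar d_i=\frac1n\sum_j\mathrm{dist}(i,j)$. Then*
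$$
r_i(T)\le\bar d_i\sqrt{2/T}.
$$

*Proof.* Agent $j$ knows $X_j$, so $\mathbb E\langle\Pi,\mathbf e_{X_j}\rangle=\mathbb E\langle Y_j(t),\mathbf e_{X_j}\rangle$. Also, $\Pi-Q_i(t)$ is orthogonal to $Q_i(t)$. Hence
$$
r_i(t)=\mathbb E\langle\Pi-Q_i(t),\Pi\rangle=\frac1n\sum_j\mathbb E\langle Y_j(t)-Y_i(t),\mathbf e_{X_j}\rangle .
$$
Sum over $t<T$ and apply Lemma 1 along shortest paths:
$$
Tr_i(T)\le R_i\le\frac1n\sum_j\|N_j-N_i\|_2\le\bar d_i\sqrt{2T}.\qquad∎
$$

### B. A bounded number of mistakes

For the rest of this section the target is a state.

**Condition 2 (Informative signals).** We have $\Pi=\mathbf e_\theta$, with an arbitrary prior on $\theta$. Given $\theta=a$, the signals $X_i$ are independent with densities $p_{i,a}$. There is $\gamma>0$ such that, for each ordered pair $a\ne b$, some $\lambda\in(0,1)$ satisfies
$$
\int p_{i,a}^{1-\lambda}p_{i,b}^{\lambda}\le e^{-\gamma}\qquad\text{for all }i.
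$$

If the signals are identically distributed, with distinct and mutually absolutely continuous laws, then $\gamma$ can be the smallest Chernoff information between two states. In general, the logarithm of the integral is convex and nonpositive in $\lambda$, so
$$
\int\sqrt{p_{i,a}\,p_{i,b}}\le e^{-\gamma/2}.\tag{1}
$$

Given $\mathcal F_i(t)$, the vectors $\mathbf e_\theta$ and $Y_i(t)$ are independent and have the same law. Therefore
$$
r_i(t)=1-\|Q_i(t)\|_2^2=\mathbb P(Y_i(t)\ne\mathbf e_\theta)=\|Y_i(t)-Q_i(t)\|_2^2,\tag{2}
$$
and $R_i$ is the expected number of mistakes of agent $i$.

Define the evidence of agent $i$ against state $b$ by
$$
\ell_{i,b}=\log\frac{p_{i,\theta}(X_i)}{p_{i,b}(X_i)}\in(-\infty,\infty].
$$
We use the convention $0\cdot\infty=0$.

**Lemma 2.** *Suppose Conditions 1 and 2 hold. Then $N_{i,b}=0$ almost surely on $\{\ell_{i,b}=\infty\}$, and*
$$
\mathbb E\sum_{b\ne\theta}N_{i,b}\,\ell_{i,b}=0,\tag{3}
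$$
*the sum being absolutely integrable. For every undirected edge $\{i,j\}$,*
$$
\|N_i-N_j\|_2\le2+2\sqrt{R_i}.\tag{4}
$$

*Proof.* Let $y$ be the state that $i$ announces at time $t$. The triples $(X_i,\theta,y)$ and $(X_i,y,\theta)$ have the same law. Hence $p_{i,y}(X_i)>0$ almost surely, and $\ell_{i,y}$ is symmetric about zero. Its negative part is at most $\sum_be^{-\ell_{i,b}}$, which has mean at most $M$. So $\ell_{i,y}$ is integrable with mean zero. Summing over $t$ gives (3).

Let $f=\|N_i-N_j\|_2$. If two messages differ, one of them is a mistake, so Lemma 1 gives $f^2\le2(R_i+R_j)$. Also $R_j-R_i=\mathbb E\langle N_i-N_j,\mathbf e_\theta\rangle\le f$. Thus $f^2\le4R_i+2f$, which implies (4). ∎

By (3), the evidence of an agent averages to zero when it is weighted by that agent's mistakes. Without weights it favors the truth. By (4), large weights must vary slowly across the network. The next lemma lets us compare these facts.

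**Lemma 3 (Cyclic queue).** *Let $x_1,\dots,x_m\in[-\infty,\infty)$, with indices taken modulo $m$. Put*
$$
S=\sum_{s=1}^mx_s,\qquad W_s=\max_{0\le k\le m-1}\ \sum_{l=0}^{k-1}x_{s-l},
$$
*where the empty sum is zero. If $w_s\in[0,T]$, and $w_s=0$ whenever $x_s=-\infty$, then*
$$
\sum_sw_sx_s\le\sum_sW_s(w_s-w_{s+1})+mTS_+ .\tag{5}
$$
*If the $x_s$ are independent and $\mathbb Ee^{x_s/2}\le1$, then $\mathbb EW_s^2\le8$.*

*Proof.* The quantity $x_s+W_{s-1}$ is the largest sum of between $1$ and $m$ consecutive terms ending at $s$. It is therefore at most $\max(W_s,S)\le W_s+S_+$. Hence $w_sx_s\le w_s(W_s-W_{s-1})+TS_+$. Summing around the cycle gives (5).

The sequence $\exp(\frac12\sum_{l<k}x_{s-l})$, for $k=0,\dots,m-1$, is a nonnegative supermartingale starting at $1$. The maximal inequality gives $\mathbb P(W_s\ge z)\le e^{-z/2}$. So $\mathbb EW_s^2\le\int_0^\infty2ze^{-z/2}\,dz=8$. ∎

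**Theorem 2 (Bounded mistakes).** *Suppose Conditions 1 and 2 hold. Let $B$ be a set of $m<\infty$ agents that is connected by undirected edges. For every $T\ge1$ and $\varepsilon\in(0,1)$,*
$$
\frac1m\sum_{i\in B}R_i(T)\le1+\frac{256M}{\varepsilon^2\gamma^2}+\frac{2M(1+\gamma m)}{\varepsilon\gamma}\,Te^{-(1-\varepsilon)\gamma m}.\tag{6}
$$

*Proof.* Write $\bar R$ for the left side, and let $\eta=\varepsilon\gamma$.

*1) The tour.* Choose a rooted spanning tree of $B$ and list its vertices $v_1,\dots,v_m$ in depth-first preorder. Put $v_{m+1}=v_1$. The descendants of any vertex, together with that vertex, form a consecutive block. Hence the tree paths from $v_s$ to $v_{s+1}$, for $s=1,\dots,m$, together use each edge twice. Apply (4) to each edge, with $i$ its endpoint farther from the root. This gives
$$
\sum_s\|N_{v_s}-N_{v_{s+1}}\|_2\le2\sum_{i\in B}\big(2+2\sqrt{R_i}\big)\le4m\big(1+\sqrt{\bar R}\big).\tag{7}
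$$

*2) The queues.* For each $b\ne\theta$, form $W_s^b$ and $S^b$ from the increments $x_s^b=\eta-\ell_{v_s,b}$. Given $\theta$, these increments are independent, and (1) gives $\mathbb E[e^{x_s^b/2}\mid\theta]\le e^{(\eta-\gamma)/2}\le1$. By Lemma 3,
$$
\mathbb E\sum_{b\ne\theta}(W_s^b)^2\le8M.\tag{8}
$$

*3) The overflow.* Apply Markov's inequality to $e^{\lambda S^b}$, with $\lambda$ from Condition 2, and also to $e^{S^b}$. We obtain
$$
\mathbb P(S^b>0\mid\theta)\le e^{-(1-\varepsilon)\gamma m},\qquad\mathbb P(S^b>z\mid\theta)\le e^{\eta m-z}.
$$
Integrate the first bound over $0\le z\le\gamma m$ and the second over $z>\gamma m$. This yields
$$
\mathbb E[S_+^b\mid\theta]\le(1+\gamma m)e^{-(1-\varepsilon)\gamma m}.\tag{9}
$$

*4) The comparison.* By (3),
$$
\eta m\bar R=\mathbb E\sum_{b\ne\theta}\sum_sN_{v_s,b}\,x_s^b .
$$
Inequality (5) holds on each sample path, so we may use it with $w_s=N_{v_s,b}$, although these weights depend on the signals. Cauchy–Schwarz and (7)–(9) give
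$$
\eta m\bar R\le\sqrt{8M}\cdot4m\big(1+\sqrt{\bar R}\big)+mTM(1+\gamma m)e^{-(1-\varepsilon)\gamma m}.
$$
Put $A=4\sqrt{8M}/\eta$, and let $2F$ be the last term of (6). We have shown that $\bar R\le A+A\sqrt{\bar R}+F$. Since $A\sqrt{\bar R}\le(A^2+\bar R)/2$,
$$
\bar R\le A^2+2A+2F\le1+2A^2+2F.
$$
This is (6). ∎

To obtain the form stated in the introduction, take $B$ to be the whole network and use (6) with $\varepsilon/2$. For $T\le e^{(1-\varepsilon)\gamma n}$, the last term then tends to zero as $n$ grows.

### C. Rate of convergence

Theorem 2 bounds an average. We pass to individual agents by letting each one imitate a good agent nearby.

**Lemma 4 (Imitation).** *Suppose Conditions 1 and 2 hold and $k\to i$. For every integer $w\ge1$,*
$$
\sqrt{r_i(t+w)}\le\big(1+w^{-1/2}\big)\sqrt{r_k(t)} .
$$

*Proof.* Let $\bar Y$ and $\bar Q$ be the averages of $Y_k(s)$ and $Q_k(s)$ over $t\le s<t+w$. Agent $i$ knows $\bar Y$ at time $t+w$, so
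$$
\sqrt{r_i(t+w)}\le\|\bar Y-\mathbf e_\theta\|_2\le\|\bar Q-\mathbf e_\theta\|_2+\|\bar Y-\bar Q\|_2 .
$$
The first term on the right is at most $\sqrt{r_k(t)}$. The vectors $Y_k(s)-Q_k(s)$ are martingale differences for $\mathcal F_k$, so by (2) the second term is at most $\sqrt{r_k(t)/w}$. ∎

**Theorem 3 (Rate of convergence).** *Suppose Conditions 1 and 2 hold on a connected undirected network of $n\le\infty$ agents. Let $\varepsilon\in(0,1)$ and $\beta=e^{-(1-\varepsilon)\gamma n}$. There is $C=C(M,\gamma,\varepsilon)$ such that, for every agent $i$ and every $T\ge1$,*
$$
r_i(T)\le C\Big(\frac1T+\beta\Big),\qquad R_i(T)\le C\,(1+\log^*T+T\beta).
$$

*Proof.* All constants below depend only on $M,\gamma,\varepsilon$. Let
$$
m=\min\Big\{n,\Big\lceil\frac{\log(T+1)}{(1-\varepsilon)\gamma}\Big\rceil\Big\},
$$
so that $Te^{-(1-\varepsilon)\gamma m}\le1+T\beta$. Choose a connected set $B\ni i$ of $m$ agents. Theorem 2, used with $\varepsilon/2$, gives an agent $j\in B$ with $R_j(T)\le C_1(1+T\beta)$.

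Apply Lemma 4 with $w=m^2$ along a path from $j$ to $i$ in $B$. The path has fewer than $m$ edges, so $r_i(t+m^3)\le e^2r_j(t)$ for all $t$. If $T$ exceeds a constant $T_0$, then $m^3\le T/2$, and
$$
\frac T2\,r_i(T)\le R_i(T)-R_i(m^3)\le e^2C_1(1+T\beta).
$$
This proves the first bound for $T>T_0$. Both bounds are trivial for $T\le T_0$.

For the second bound, repeat the argument with $m^3$ in place of $T$. Each horizon is at most half the preceding one, and at most a constant times the cube of its logarithm. So the horizons sum to at most $2T$, and they fall to $T_0$ or below after $O(1+\log^*T)$ steps. ∎

### D. Directed networks

Lemma 1 needs communication in both directions. In its place we show that the past messages of an agent nearly reveal its current belief. Define
$$
Z_k(t)=\mathbb E[\mathbf e_\theta\mid Y_k(0),\dots,Y_k(t-1)],
$$
and define the conditional entropies
$$
h_k(t)=-\mathbb E\log Q_{k,\theta}(t),\qquad g_k(t)=-\mathbb E\log Z_{k,\theta}(t).
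$$
Relative entropy satisfies $D(p\|q)\ge\|\sqrt p-\sqrt q\|^2$, where square roots are taken coordinatewise. If $i=k$ or $k\to i$, then $Z_k(t)$ is $\mathcal F_i(t)$-measurable, and therefore
$$
\big\|\sqrt{Q_i(t)}-\sqrt{Z_k(t)}\big\|_2^2\le\mathbb E\,D\big(Q_i(t)\|Z_k(t)\big)=g_k(t)-h_i(t).\tag{10}
$$

**Lemma 5.** *Suppose Conditions 1 and 2 hold. Then*
$$
g_k(t)-h_k(t)\le2\sqrt{M\,\big(g_k(t)-g_k(t+1)\big)} .
$$

*Proof.* Condition on the messages of $k$ before time $t$. Write $\mathbb E'$ for the conditional expectation, and drop $k$ and $t$ from the notation. The state and the next message have joint law $\mathbb E'[Q_aQ_b]$, and both marginals equal $Z$. Let $I$ be their mutual information. Keeping only the diagonal terms in the bound $D(p\|q)\ge\|\sqrt p-\sqrt q\|^2$ gives
$$
I\ge\sum_a\Big(\sqrt{\mathbb E'Q_a^2}-Z_a\Big)^2.\tag{11}
$$
For $Z_a>0$, Jensen's inequality under the law with density $Q_a/Z_a$ gives
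$$
\mathbb E'\Big[Q_a\log\frac{Q_a}{Z_a}\Big]\le Z_a\log\frac{\mathbb E'Q_a^2}{Z_a^2}\le2\Big(\sqrt{\mathbb E'Q_a^2}-Z_a\Big).
$$
Terms with $Z_a=0$ vanish. Summing over $a$, we get $\mathbb E'D(Q\|Z)\le2\sqrt{MI}$. Now take expectations and use $\mathbb EI=g_k(t)-g_k(t+1)$ and the concavity of the square root. ∎

**Theorem 4 (Directed networks).** *Suppose Conditions 1 and 2 hold. Put $\mu=1-e^{-\gamma/2}$ and $L=\log(eMT)$. If every agent has at least $9L/\mu^2$ ancestors, then every agent $k$ satisfies*
$$
R_k(T)\le C_0\,M\mu^{-12}L^7,
$$
*where $C_0$ is an absolute constant.*

*Proof.* Let $\Lambda_k=\sum_{t<T}h_k(t)$ and $\Gamma_k=\sum_{t<T}g_k(t)$. Let $\Lambda=\sup_k\Lambda_k$, which is at most $T\log M$. Since $1-q\le-\log q$, we have $R_k\le\Lambda_k$, so it suffices to bound $\Lambda$. We may assume $\Lambda\ge ML$. Put $\Delta=\sqrt{ML\Lambda}\ge1$.

*1) Messages reveal beliefs.* Summation by parts gives $\sum_{t<T}(t+1)(g_k(t)-g_k(t+1))\le\Gamma_k$. Also $\sum_{t<T}1/(t+1)\le L$. Lemma 5 and Cauchy–Schwarz therefore give $\Gamma_k-\Lambda_k\le2\sqrt{ML\Gamma_k}$. It follows that $\sqrt{\Gamma_k}\le\sqrt\Lambda+2\sqrt{ML}\le3\sqrt\Lambda$, and so
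$$
\Gamma_k-\Lambda_k\le6\Delta.\tag{12}
$$

*2) A nearly worst agent agrees with its ancestors.* Choose $i$ with $\Lambda_i\ge\Lambda-1$. Let $m=\lceil8L/\mu^2\rceil\le9L/\mu^2$. Choose a set $B$ of $m$ ancestors of $i$, each joined to $i$ by a path with fewer than $m$ edges.

For such a path $j=k_0\to\dots\to k_d=i$, consider the chain
$$
Q_{k_0},\ Z_{k_0},\ Q_{k_1},\ Z_{k_1},\ \dots,\ Q_{k_d}.
$$
Summed over $t<T$ and over the $2d$ links, the bounds (10) total
$$
2\sum_{l<d}(\Gamma_{k_l}-\Lambda_{k_l})+\Lambda_j-\Lambda_i\le12d\Delta+1,
$$
where we used (12). The triangle inequality and Cauchy–Schwarz now give, for every $j\in B$,
$$
\sum_{t<T}\big\|\sqrt{Q_i(t)}-\sqrt{Q_j(t)}\big\|_2^2\le\rho^2,\qquad\rho^2:=26m^2\Delta.\tag{13}
$$

*3) Agreement forces accuracy.* Define
$$
\phi_j^{ab}=\frac{p_{j,a}(X_j)-p_{j,b}(X_j)}{p_{j,a}(X_j)+p_{j,b}(X_j)}\in[-1,1],
$$
with $0/0=0$. This is antisymmetric in $(a,b)$ and known to agent $j$. Hence
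$$
\mathbb E\sum_{b\ne\theta}Q_{j,b}(t)\,\phi_j^{\theta b}=\mathbb E\sum_{a,b}Q_{j,a}(t)Q_{j,b}(t)\,\phi_j^{ab}=0.\tag{14}
$$
For $b\ne a$, inequality (1) gives
$$
\mathbb E[\phi_j^{ab}\mid\theta=a]=\frac12\int\frac{(p_{j,a}-p_{j,b})^2}{p_{j,a}+p_{j,b}}\ge\frac12\int\big(\sqrt{p_{j,a}}-\sqrt{p_{j,b}}\big)^2\ge\mu .
$$
Let $\bar\phi^b$ be the average of $\phi_j^{\theta b}$ over $j\in B$. By Hoeffding's inequality, $\bar\phi^b\ge\mu/2$ for all $b\ne\theta$, except on an event of probability at most $Me^{-m\mu^2/8}\le1/T$. Using this and then (14),
$$
\frac\mu2R_i-2\le\sum_{t<T}\mathbb E\sum_{b\ne\theta}Q_{i,b}(t)\,\bar\phi^b\le\max_{j\in B}\sum_{t<T}\mathbb E\sum_{b\ne\theta}\big|Q_{i,b}(t)-Q_{j,b}(t)\big| .
$$
For $x,y\ge0$ we have $|x^2-y^2|\le2x|x-y|+(x-y)^2$. By (13) and Cauchy–Schwarz, the right side is therefore at most $2\rho\sqrt{R_i}+\rho^2$. Since $2\rho\sqrt{R_i}\le\mu R_i/4+4\rho^2/\mu$ and $\rho\ge1$, we conclude that
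$$
R_i\le28\rho^2/\mu^2=728\,m^2\Delta/\mu^2 .
$$

*4) Closing the bound.* The state and $Y_i(t)$ are independent given $\mathcal F_i(t)$, so Fano's inequality gives
$$
h_i(t)\le r_i(t)\log\frac{eM}{r_i(t)}\le Lr_i(t)+\frac1T .
$$
Thus $\Lambda\le LR_i+2\le730Lm^2\mu^{-2}\sqrt{ML\Lambda}$. Solving for $\Lambda$ gives $\Lambda\le730^2ML^3m^4\mu^{-4}$, and $m\le9L/\mu^2$ completes the proof. ∎

This yields an exact criterion for learning.

**Corollary 1.** *Consider the basic model under Condition 2. Suppose that each agent hears finitely many others, the prior has full support, and each agent's signal laws are mutually absolutely continuous. Then $Q_i(t)\to\mathbf e_\theta$ almost surely if and only if $i$ has infinitely many ancestors. In that case $r_i(t)=O(t^{-1}\log^7t)$, with a constant depending only on $M$ and $\gamma$.*

*Proof.* If $i$ has infinitely many ancestors, König's lemma gives an infinite simple path ending at $i$. Every agent on this path has infinitely many ancestors within it. Theorem 4, applied to this subnetwork, gives the rate. Martingale convergence then gives almost sure convergence.

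If $i$ has finitely many ancestors, everything it observes is a function of their signals and of independent randomness. The posterior given all these variables has full support almost surely, so $i$ cannot learn $\theta$. ∎

### E. Examples revisited

*1) The infinite line.* Here all agents are alike, so the average in Theorem 2 bounds each of them.

**Corollary 2.** *Consider the basic model with identically distributed signals satisfying Condition 2, on an infinite, connected, vertex-transitive undirected network. Each agent's expected number of mistakes over all time is at most $1+256M/\gamma^2$.*

*Proof.* In (6), let $m\to\infty$, then $\varepsilon\to1$, and then $T\to\infty$. ∎

*2) The royal family.* In a strongly connected network every agent has $n$ ancestors. Theorem 4 applies for all $T\le e^{\mu^2n/9}/(eM)$, and $r_i(T)\le R_i(T)/T$. So the error of sampling agents becomes exponentially small in $n$ on every strongly connected network, including this one.

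*3) Perturbed best guesses.* Theorem 4 does not require exact posterior sampling.

**Corollary 3.** *Let $M=2$. Modify Condition 1 so that an agent announces state $1$ with probability $\psi(Q_{i,1}(t))$. Suppose that, for some $\kappa\ge1$, the function $\psi(q)-q/\kappa$ is nondecreasing and*
$$
\psi(q)\le\kappa q,\qquad1-\psi(q)\le\kappa(1-q).
$$
*Under the other hypotheses of Theorem 4, each agent makes $O(\kappa^4\mu^{-12}L^7)$ expected mistakes in $T$ rounds.*

*Proof.* In the notation of Lemma 5, let $V$ be the conditional variance of $Q_1$ and let $Z'=\mathbb E'\psi(Q_1)\le\kappa Z_1$. Monotonicity gives $\mathbb E'[Q_1\psi(Q_1)]\ge Z_1Z'+V/\kappa$. The diagonal term for state $1$ in the lower bound on $I$ is therefore at least
$$
\Big(\sqrt{\kappa Z_1^2+V/\kappa}-\sqrt{\kappa Z_1^2}\Big)^2\ge\kappa^{-3}\Big(\sqrt{Z_1^2+V}-Z_1\Big)^2 .
$$
Here we used that $\sqrt{x+c}-\sqrt x$ decreases in $x$, and is increasing and concave in $c$. The same holds for state $2$. So (11) holds with a factor $\kappa^{-3}$, and Lemma 5 holds with $2\kappa^3$ in place of $M$.

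The rest of the proof of Theorem 4 concerns only the beliefs. In step 4, apply Fano's inequality to an auxiliary posterior sample. We obtain $R_k=O(\kappa^3\mu^{-12}L^7)$. Finally, the probability of a wrong announcement at time $t$ is at most $2\kappa\,\mathbb E[Q_{k,1}(t)Q_{k,2}(t)]=\kappa r_k(t)$. ∎

Example 3 satisfies these assumptions with $\kappa=\max(2,1/\delta)$. Thus any fixed positive probability of sampling removes the failure of learning in Example 2.

## IV. Lower Bounds

### A. Network size and time

Consider the basic model with identically distributed, mutually absolutely continuous signals and a fixed prior of full support. Let $\gamma$ be the smallest Chernoff information. An observer of all $n$ signals errs with probability $e^{-(\gamma+o(1))n}$ [21], and no agent does better. Mistakes therefore cannot stay bounded up to time $e^{(1+\varepsilon)\gamma n}$, so the exponent in Theorems 2 and 3 is optimal.

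The next result shows that the term $1/T$ in Theorem 3, which is uniform over priors, is optimal up to a logarithm. To see this, take $n$ to be a large multiple of $\log T$, so that $\beta$ is negligible.

**Proposition 1.** *Consider the basic model on any network of $n$ agents, with two states and finite-valued signals whose likelihood ratios lie in $[1/K,K]$. For every $T$ there is a prior under which $r_i(T)\ge1/(16Kn(T+1))$ for all $i$.*

*Proof.* Give state $2$ prior probability $\pi=1/(8Kn(T+1))$. Let $E_t$ be the event that nobody announces $2$ before time $t$. We show by induction on $t\le T$ that $Q_{j,2}(t)\le4K\pi$ on $E_t$, for all $j$.

If this holds before time $t$, then $\mathbb P(E_t\mid\theta,(X_k)_k)\ge1-4K\pi nt\ge1/2$. On $E_t$, agent $j$ has observed its signal and an event containing $E_t$. Its odds for state $2$ are thus at most $2K\pi/(1-\pi)\le4K\pi$.

It follows that $\mathbb P(E_{T+1}\mid\theta=2)\ge1/2$, and so $r_i(T)\ge\pi/2$. ∎

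The exponent in Theorem 1 is optimal even for two agents.

**Proposition 2.** *Consider the basic histogram model with two adjacent agents and $M=2$. There is an absolute constant $c>0$ such that, for every $T\ge1$, some prior gives $r_1(T)\ge c/\sqrt T$.*

*Proof.* Label the opinions and messages $\pm1$. Let $X_1$ be uniform and, independently, let $X_2=X_1$ with a small probability $\eta$. Given the record of messages, let $q_i^\pm$ be the probability that agent $i$ would assign to $\{X_1=X_2\}$ if $X_i=\pm1$. Its next message then has mean $\pm q_i^\pm$.

The likelihood of the record has one factor for each agent. Let $\lambda_i(t)$ be the log-ratio of the factor of agent $i$ under $X_i=1$ and $X_i=-1$. The odds corresponding to $q_1^\pm$ are $e^{\pm\lambda_2}\eta/(1-\eta)$, and similarly for agent $2$.

Let $\tau$ be the first time at which $\max_i|\lambda_i|>1$. Before $\tau$, all $q_i^\pm$ lie in $[\eta/3,3\eta]$. A message $y$ changes $\lambda_i$ by
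$$
\log\frac{1+yq_i^+}{1-yq_i^-}=y(q_i^++q_i^-)+O(\eta^2).
$$
This increment is $O(\eta)$ and has conditional mean $O(\eta^2)$. Hence $\mathbb E\lambda_i(T\wedge\tau)^2=O(\eta^2T+\eta^4T^2)$. Taking $\eta$ to be a small constant times $T^{-1/2}$ makes $\mathbb P(\tau\le T)\le1/2$.

On $\{\tau>T\}$, agent $1$ has conditional squared error $q(1-q)/2\ge\eta/8$, where $q=q_1^{X_1}$. So $r_1(T)\ge\eta/16$. ∎

### B. The effect of the states and the signals

The factor $M$ in Theorem 2 is necessary up to a logarithm. In the following example, take $n$ to be a large multiple of $\log M$, so that the last term of (6) is negligible.

**Proposition 3.** *Let $M$ be even, let $\theta$ be uniform, and let the $X_i$ be conditionally independent uniform subsets of size $M/2$ containing $\theta$. Condition 2 holds with $\gamma=\log2$. In the basic model on any network of $n$ agents, $R_i(T)\ge T/2$ for all $T\le M/(6n)$.*

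*Proof.* The integral in Condition 2 equals $(M/2-1)/(M-1)\le1/2$. By symmetry, an agent assigns equal probability to all states in its subset that it has neither heard nor announced. Before time $T$ there are at least $M/2-nT\ge M/3$ such states. Until somebody announces $\theta$, it is one of them. So $\theta$ is announced before time $T$ with probability at most $3nT/M\le1/2$. ∎

The factor $\gamma^{-2}$ is necessary under the hypotheses of Theorem 2. Our example uses the side information and correlated draws that Condition 1 permits.

**Proposition 4.** *For every $\gamma\le1/8$ and every finite undirected path, there is a two-state model satisfying Conditions 1 and 2 in which $R_i(T)\ge T/5$ for all $i$ and all $T\le1/(64\gamma^2)$.*

*Proof.* Let $\theta=\pm1$ be uniform, let $u=8\gamma$, and let $X_k\sim\mathcal N(\theta u/2,u)$. Then $X_k$ is its own log-likelihood ratio, and Condition 2 holds with $\lambda=1/2$.

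A standard logistic variable can be written as $\sigma\xi$, with $\xi$ standard normal and $\sigma>0$ independent of it [22]. The logistic density is $1/4-x^2/16+O(x^4)$. Comparing second-order terms, by monotone convergence, gives $\mathbb E\sigma^{-3}=\sqrt{2\pi}/8$. Hence $\mathbb E\sigma^{-2}\le1/2$.

Let $D_k(t)$ be the log-odds of agent $k$. In each round draw a fresh common scale $\sigma(t)$ and independent standard normals $\xi_k(t)$. Agent $k$ announces the sign of
$$
O_k(t)=D_k(t)+\sigma(t)\xi_k(t).
$$
This is an exact posterior sample. After the round, reveal $\sigma(t)$ to everyone, and reveal $O_k(t)$ to $k$ and its neighbors. Condition 1 holds.

Condition on the scales. By induction, all observations are linear in the signals and the normals. Every log-likelihood ratio thus has law $\mathcal N(\theta v/2,v)$ for some $v$, which we call its information. For nested observations, the difference of the two ratios has this form too, and is independent of the smaller observation given $\theta$.

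The two sides of the edge $\{k,k+1\}$ interact only through the record of $O_k$ and $O_{k+1}$. The likelihood of this record is therefore a product of a left factor and a right factor, each computed with the other side's outputs held fixed. Write their log-ratios as $A_k$ and $A'_{k+1}$, with $A_0=A'_{n+1}=0$. Factoring the observations of agent $k$ in the same way gives
$$
D_k=X_k+A_{k-1}+A'_{k+1}.
$$
Let $\alpha_k=2\mathbb E[A_k\mid\theta=1]$, and define $\alpha'_k$ likewise.

The difference $U_k=D_k-(A_k+A'_{k+1})$ has information $u_k=u+\alpha_{k-1}-\alpha_k$. Given the record of the edge, observing $O_k(t)$ amounts to observing $U_k+\sigma(t)\xi_k(t)$. So $\alpha_k$ increases by $f_t(u_k)$, where $f_t(v)=v^2/(v+\sigma(t)^2)$. With $u_0=0$, this gives
$$
u_k(t+1)=u_k(t)-f_t(u_k(t))+f_t(u_{k-1}(t)).
$$
Both $f_t(v)$ and $v-f_t(v)$ increase with $v$, so $u_k(t)\le u$ by induction. Hence $\alpha_k(t)\le u^2\sum_{s<t}\sigma(s)^{-2}$, and the same holds for $\alpha'_k(t)$.

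The information $J=u+\alpha_{k-1}+\alpha'_{k+1}$ of agent $k$ therefore satisfies $\mathbb EJ\le u+u^2t\le2$ for $t\le u^{-2}$. With $\Phi$ the standard normal distribution function, any guess of that agent errs with probability at least
$$
\mathbb E\,\Phi(-\sqrt J/2)\ge\frac12-\sqrt{\frac{\mathbb EJ}{8\pi}}>\frac15.\qquad∎
$$

## V. Discussion

With finitely many states and independent informative signals, Bayesian social sampling has a mistake bound that no connected undirected topology can worsen. The bound persists almost until the time at which an observer of all the signals would itself be expected to err. One-way communication costs at most a polylogarithmic number of mistakes, provided that every agent has enough ancestors.

Several gaps remain. On general undirected networks the constant bound is for the average agent, and our bound for an individual has a term $\log^*T$. We do not know whether that term, or any of the logarithms in Theorem 4, is necessary. Proposition 4 does not settle the dependence on $\gamma$ in the basic model. We have also not shown that the distance factor in Theorem 1 is sharp.

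All the results assume a common prior, a known network, and exact Bayesian updates, and we make no claim that these updates can be computed efficiently. The proof of Theorem 2, however, uses the behavior of the agents only through (3) and (4). It would be useful to find a simple rule, perhaps a nonlinear version of the exchange rule in [1], that satisfies both approximately.
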